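# Equal Prospects for Equal Merit: When They Can Be Learned, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rawls' principle of fair equality of opportunity asks that equally able people have the same prospects. The meritocratic definition of fairness for bandits compares only people who apply in the same round, so it does not exclude structural discrimination against subgroups. We study the full requirement: in every round, the probability of being chosen may depend only on true qualities, which the learner does not know. We show that it can be met *exactly* from finite samples, and we determine its price. For linear qualities the minimax regret is $\Theta((k\Lambda\ln k)^{1/3}T^{2/3})$, where $k$ is the number of groups and $\Lambda$ is the leverage of the worst-measured individual. For every infinite-dimensional symmetric convex class, exact equality forces a lottery. For every symmetric convex class we also characterize the price of approximate equality, up to a logarithmic factor. On smooth instances that exclude no group, the optimal regret is logarithmic, and we find its leading constant. Finally, every algorithm with $\tilde O(\sqrt T)$ regret discriminates structurally on some instance, whether or not it is meritocratic.

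## 1 Introduction

A lender who learns from data knows more about some applicants than others. Two people who are equally likely to repay can therefore have different chances of a loan, merely because one has an unusual record. Economists have long recognized unequal precision as a source of discrimination [1, 19]. Online learning adds a second source, since the learner also decides whom to experiment on [20].

Joseph, Kearns, Morgenstern, Neel and Roth [14], building on [15], approached this problem through Rawls' demand that people of equal talent have "the same prospects of success" [21]. Their definition, now called *meritocratic fairness*, requires that with high probability no applicant is ever favored over a better one in the same round. Their algorithm RidgeFair satisfies it with regret $\tilde O(d\sqrt{k^3T})$ for $k$ groups with $d$-dimensional linear qualities.

They also identified what the definition leaves out. In their experiments, a standard algorithm treated two equally qualified subgroups very differently, which they called *structural discrimination*. Their fair algorithm IntervalChaining did not do so on that instance. They observed that nothing in their theory guarantees this, and left the matter open.

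We impose the missing guarantee directly. An algorithm gives *equal prospects* if an applicant's probability of being chosen depends only on her true quality and the true qualities of her competitors. Her group and her record may play no further role. This protects all subgroups at once, including those nobody thought to specify. As with the discrimination index of [14], the probability averages over the learning process.

Earlier definitions cover parts of this requirement. Equalized odds [12] conditions on merit for designated groups, and has been enforced approximately online [4] and over subgroup families of bounded complexity [16]. Calibrated fairness [18] and fairness of exposure [23] prescribe a merit-based lottery, which the learner approaches over time. Metric fairness [8] has been imposed across rounds [11, 24], but with a known metric. Recent work makes the meritocratic constraint uniform over contexts while still comparing arms within a context [25], and relates counterfactual fairness to a worst-case estimation variance [13]. To our knowledge, none of this work decides whether equal prospects can be learned.

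Our results are as follows.

* **Exact equality is learnable precisely in finite dimension.** Among symmetric convex classes, it is compatible with sublinear regret if and only if a leverage parameter $\Lambda$ is finite, which requires finite dimension. Otherwise every applicant's prospects must be $1/k$ forever (Theorems 1 and 4).
* **Its price is $T^{2/3}$.** In the model of [14], the minimax regret is $\Theta((k\Lambda\ln k)^{1/3}T^{2/3})$, with universal constants (Theorems 1 and 5). Without the constraint, $\tilde O(\sqrt{dkT})$ is achievable [2, 5].
* **One formula prices approximate equality.** It covers every symmetric convex class and every tolerance from zero to that of the four-fifths rule (Theorems 2 and 6).
* **Inclusive populations are cheap.** On smooth instances where every group sometimes supplies the best applicant, one algorithm attains the optimal multiple of $\ln T$ (Theorems 3 and 7). The constant is set by the worst-measured pair of applicants.
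* **Fast learners must discriminate.** With no assumption on the populations, holding structural disparity to $\gamma$ loans per round costs regret $\tilde\Theta(\sqrt{dkT/\gamma})$ (Theorem 8). The behavior observed in [14] is therefore not a general property of meritocratic algorithms.

The lower bounds in Theorems 6 and 7 allow quality to include a known additive term. The others hold without it.

Several tools are borrowed. Randomizing down to the worst-served group appears in [12]. Our coin construction is in the spirit of Bernoulli factories [7]. The leverage function reparametrizes Donoho's modulus of continuity [6], and Theorem 4 is a relative of the nonexistence of unbiased estimators in singular problems [17]. We also use the two-estimator design of [9] and the layering of [2, 5].

## 2 Definitions: Learning and Equal Prospects

There are $k\ge2$ groups and a set $\mathcal Z$ of *records*. Group $i$ has an unknown function $f_i$ in a known class $\mathcal F$ of real functions on $\mathcal Z$. We assume that $\mathcal F$ is convex, that $\mathcal F=-\mathcal F$, and that $\sup_{f\in\mathcal F}\|f\|_\infty=1$, where $\|f\|_\infty=\sup_z|f(z)|$. For measurability, $\mathcal Z$ is standard Borel and every member of $\mathcal F$ is a pointwise limit from a fixed countable subclass of Borel functions.

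An individual is a pair $x=(a,z)$, whose *quality* in group $i$ is $a+f_i(z)$. The *known term* $a\in[-2,2]$ is the part of the payoff that needs no learning, such as a fee. The *plain model*, as in [14], has $a=0$ throughout. The algorithms of Section 3 work in both models.

A *pool* $\mathbf x=(x_1,\dots,x_k)$ has one individual per group, and $q(\mathbf x)$ is its vector of qualities. In round $t$ the learner sees a fresh pool $\mathbf x_t\sim D_1\times\dots\times D_k$ and chooses $i_t$. It observes that applicant's quality plus independent $N(0,1)$ noise. An *instance* consists of the functions $f_i$ and the populations $D_i$. The regret is
$$R(T)=\sum_{t\le T}\mathbb E\Big[\max_iq_i(\mathbf x_t)-q_{i_t}(\mathbf x_t)\Big].$$

Let $\pi^t_{i|h}(\mathbf x)$ be the probability of choosing $i$ from pool $\mathbf x$ in round $t$ after history $h$. The *prospects* of that applicant are
$$p^t_i(\mathbf x)=\mathbb E_h\big[\pi^t_{i|h}(\mathbf x)\big].$$

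**Definition 1 (Equal prospects).** *An algorithm gives $\epsilon$-equal prospects if the following holds on every instance and in every round. Whenever two pools $\mathbf x,\mathbf x'$ and a permutation $\sigma$ satisfy $q_{\sigma(j)}(\mathbf x')=q_j(\mathbf x)$ for all $j$,*
$$p^t_i(\mathbf x)\le e^{\epsilon}\,p^t_{\sigma(i)}(\mathbf x')\quad\text{for all }i.$$
*For $\epsilon=0$ we say that it gives equal prospects.*

The optimal policy, with ties broken uniformly, gives equal prospects. The four-fifths ratio of disparate impact doctrine corresponds to $\epsilon=\ln(5/4)<1/4$. The definition protects individuals however rare they are. Section 4.4 treats a weaker requirement that weights them by frequency.

Equal prospects exclude structural discrimination. Following [14], an applicant is *victimized* if she is best and not chosen, and *benefits* if she is chosen and not best. Under equal prospects, two subgroups of a group with the same quality distribution have the same per-capita rates of both events in every round. Their discrimination indices, computed from expected counts, are thus equal.

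Call a map $G$ from $\mathbb R^k$ to distributions on $[k]$ *anonymous* if permuting its input permutes its output. To prove equal prospects, it suffices to show that $p^t(\mathbf x)=G(q(\mathbf x))$ for an anonymous $G$. Mixtures of anonymous maps are anonymous.

**Definition 2 (Leverage).** *For a distribution $\mu$ on $\mathcal Z$ and $b\ge0$, write $\|f\|_\mu^2=\mathbb E_\mu f^2$ and*
$$\Lambda_\mu(b)=\inf\big\{L:\ \|f\|_\infty\le b+\sqrt L\,\|f\|_\mu\ \text{ for all }f\in\mathcal F\big\}.$$
*The leverage of an instance is $\Lambda=\max_i\Lambda_{\mu_i}(0)$, where $\mu_i$ is the distribution of records in group $i$.*

If $\mathcal F$ spans a space of finite dimension $d$, we identify each record with the values of a basis at that record. Then $\mathcal Z\subset\mathbb R^d$ and $f_i(z)=\beta_i\cdot z$. With $\Sigma_i=\mathbb E_{\mu_i}zz^\top$, Cauchy–Schwarz gives
$$\Lambda=\max_i\sup_z z^\top\Sigma_i^{-1}z,$$
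which is finite exactly when every $\Sigma_i$ is invertible. The next fact is a classical argument of Grothendieck [10].

**Lemma 1.** *The dimension of the span of $\mathcal F$ is at most $\Lambda_\mu(0)$.*

*Proof.* Suppose $L=\Lambda_\mu(0)$ is finite. By homogeneity, $\|f\|_\infty\le\sqrt L\|f\|_\mu$ on the whole span, so $\|\cdot\|_\mu$ is a norm there. Let $\phi_1,\dots,\phi_m$ be orthonormal in the span. Applying the inequality to $\sum_j\phi_j(z)\phi_j$ at the point $z$ gives $\sum_j\phi_j(z)^2\le L$. Integrating gives $m\le L$. □

We will repeatedly use the chain rule for relative entropy. Replacing $f_i$ by $f_i+g$ changes the law of the history by
$$\mathrm{KL}=\tfrac12\,\mathbb E\sum_s\mathbf 1\{i_s=i\}\,g(z_{s,i})^2,\tag{1}$$
where the expectation is under the original instance. By Pinsker's inequality, the prospects in any fixed pool change by at most $\sqrt{\mathrm{KL}/2}$.

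## 3 Provably Equal Prospects with No Regret

Confidence intervals control how far an estimate lies from the truth. For equal prospects we must control its whole distribution. Each algorithm below turns estimates of unequal precision into scores whose law depends on quality alone, exactly or nearly, and then applies an anonymous rule. Exploration must be anonymous too, so we cannot favor applicants for being uncertain.

### 3.1 Level

Let $\mathcal F$ have dimension $d$. Given samples from group $i$, let $V_i=\sum zz^\top$ be the design matrix and $\hat\beta_i$ the least squares estimate, computed after subtracting known terms. If $\tau^2\ge z^\top V_i^{-1}z$, the *score of $(a,z)$ levelled to $\tau$* is
$$S_i=a+\hat\beta_i\cdot z+\sqrt{\tau^2-z^\top V_i^{-1}z}\;\xi_i,\tag{2}$$
where the $\xi_i$ are independent standard normals.

> **Level**$(T)$
> 1. Choose uniformly at random. After $n$ rounds let $\tau_n^2=\max_i\sup_z z^\top V_i^{-1}z$, or $\infty$ if some $V_i$ is singular.
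> 2. Stop collecting data at the first $n=N$ with $n\ge T\tau_n\sqrt{\ln k}$.
> 3. In every later round, choose the highest score levelled to $\tau_N$.

Level needs no knowledge of the populations. On the unit ball, $\tau_n^{-2}=\min_i\lambda_{\min}(V_i)$, so it runs in polynomial time.

**Theorem 1.** *Level gives equal prospects, and has regret*
$$R(T)=O\big((k\Lambda\ln k)^{1/3}T^{2/3}+k\Lambda\ln(kd)\big).$$
*The first term dominates when $T\ge k\Lambda\ln^{3/2}(kd)$.*

*Proof.* The time $N$ and the designs depend only on past records and lottery draws. Condition on these. A lottery round is anonymous. In a later round, the estimates $\hat\beta_i\sim N(\beta_i,V_i^{-1})$ are independent, so for every pool
$$S\sim N\big(q(\mathbf x),\tau_N^2I\big).$$
The law of the winner is therefore an anonymous function of $q(\mathbf x)$. Averaging over the conditioning proves equal prospects.

Write $S=q+\tau_NZ$. The winner's score is at least the best applicant's, so a scoring round has expected regret at most $\tau_N\mathbb E\max_iZ_i\le\tau_N\sqrt{2\ln k}$. A lottery round costs at most 6. By the stopping rule, $R(T)\le8\,\mathbb EN$, where the lottery is continued past $T$ if needed to define $N$.

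The matrix Chernoff bound [22] states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$ and with total mean $mI$, has least eigenvalue below $m/2$ with probability at most $de^{-m/(8B)}$. Apply it to $\Sigma_i^{-1/2}V_i\Sigma_i^{-1/2}$ with $m=n/k$ and $B=\Lambda$. Except with probability $kde^{-n/(8k\Lambda)}$, we get $\tau_n^2\le2k\Lambda/n$. This implies $N\le n$ once $n\ge n_0=(2k\Lambda T^2\ln k)^{1/3}$. Summing the tail gives $\mathbb EN\le n_0+O(k\Lambda\ln(kd))$. □

**Remark.** Meritocratic fairness can be had at the same time. Stop the lottery when $n\ge kT\tau_n$ and each group has more than $d$ samples. Take $\xi_i$ to be the projection of group $i$'s responses on a unit vector orthogonal to the columns of its design. This is standard normal, independent of $\hat\beta_i$, and a function of the history. Now apply the chaining rule of [14] to the intervals $S_i\pm w$, with $w=\tau_N\sqrt{2\ln(2kT/\delta)}$.

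The rule is anonymous, so prospects remain equal. With probability $1-\delta$ all intervals are valid, and then everyone outside the top chain is worse than everyone in it. A chain has length at most $2kw$, so the regret is $\tilde O(k\Lambda^{1/3}T^{2/3})$.

### 3.2 CoinLevel

Level relies on linearity and on Gaussian noise. We now drop both. The noise may have any centered 1-sub-Gaussian law, which may depend on the group and the individual in an unknown way. We assume here that every group's records follow a known distribution $\mu$. The known terms remain arbitrary.

The idea is that a coin's law is determined by its mean. We form many crude, nearly unbiased estimates of an applicant's quality, and round each to a coin. This erases every property of their distribution except the mean. The estimates use the following weights.

**Lemma 2.** *Let $\Lambda_\mu(b)\le L<\infty$. For every $z$ there is a function $w_z$ with $\|w_z\|_\mu^2\le4L$ and $|w_z|\le4L$ such that $|\mathbb E_\mu[w_zf]-f(z)|\le2b$ for all $f\in\mathcal F$.*

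> **CoinLevel**$(\epsilon,\tau)$. Set $b=\epsilon\tau$, $L=\max\{1,\Lambda_\mu(b)\}$, $H=5$, $m=\lceil CL\ln(1/b)\rceil$ and $N=\lceil H^2/\tau^2\rceil$, for a large universal $C$.
> 1. Cycle through the groups, from a uniformly random start, until each has $N$ blocks of $m$ samples $(z_s,y_s)$. Here $y_s$ is the reward minus the known term.
> 2. For each later applicant $(a,z)$ and each block of her group, compute $a+\frac1m\sum_sw_z(z_s)y_s$ and clip it to $[-H,H]$. Draw a coin in $\{-H,H\}$ with that mean.
> 3. Let $S_i$ be the average of her $N$ coins. Choose $i$ with probability proportional to $e^{S_i/(20\tau)}$.

**Theorem 2.** *Let $\tau\in(0,1]$.*

*(a) If $0<\epsilon\le1/4$ and $\Lambda_\mu(\epsilon\tau)<\infty$, CoinLevel gives $\epsilon$-equal prospects with regret*
$$O\Big(T\tau\ln k+\frac{k\Lambda_\mu(\epsilon\tau)}{\tau^2}\ln\frac1{\epsilon\tau}\Big).$$

*(b) Suppose $\Lambda<\infty$ and the noise is bounded by 2. With $b=0$, $m=1$ and $H=14L$, CoinLevel gives exactly equal prospects with regret $O(T\tau\ln k+k\Lambda^2/\tau^2)$.*

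Part (b) covers loans that are simply repaid or not, again with regret of order $T^{2/3}$. The proofs are in Section 5.1.

### 3.3 Runoff

When good applicants are diverse, choosing them yields information for free [3, 9]. Let $\mathcal Z\subset\mathbb R^d$ be compact and return to Gaussian noise. Call an instance *inclusive* if each group's quality has a bounded density supported in $[-1,1]$, and each matrix
$$M_i=\mathbb E\big[z_iz_i^\top\mathbf 1\{i\text{ is best}\}\big]$$
is invertible. Let $\varphi_i$ and $F_i$ be the density and distribution function of quality in group $i$. The gap between the two best applicants then has density
$$\rho(u)=\sum_{i\ne j}\int\varphi_i(y+u)\varphi_j(y)\prod_{l\ne i,j}F_l(y)\,dy,$$
which is bounded and continuous on $u\ge0$. Define
$$\Gamma=\max_{i\ne j}\ \max_{z,z'}\big(z^\top M_i^{-1}z+z'^\top M_j^{-1}z'\big).$$

Using the free information raises a difficulty. Estimates that steer data collection cease to be Gaussian, which destroys exactness. Runoff lets a small, frequently replaced sample steer collection. The main sample only settles close contests, whose outcomes are discarded.

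> **Runoff.** An epoch starting in round $n$ lasts $\lceil n^{0.9}\rceil$ rounds, of which the first $\lceil n^{0.8}\rceil$ are *early*. Set $\kappa=n^{-0.38}$ and $w=n^{-0.35}$. The *coarse* sample consists of the data stored in the early rounds of the previous epoch. The *fine* sample consists of the data stored in the non-early rounds of all previous epochs. Their design matrices are $U_i$ and $V_i$, respectively.
> 1. If some design matrix is singular, or $\max_{i,z}z^\top U_i^{-1}z>\kappa^2$, choose uniformly throughout the epoch and store everything.
> 2. Otherwise, in each round compute coarse scores levelled to $\kappa$. If the leader is ahead by more than $2w$, choose her and store the observation.
> 3. If not, let $i,j$ be the two leaders. Take the difference of their fine estimated qualities, and add Gaussian noise of variance $s^2-z_i^\top V_i^{-1}z_i-z_j^\top V_j^{-1}z_j$, where $s^2=\max_{l\ne l'}\max_{z,z'}(z^\top V_l^{-1}z+z'^\top V_{l'}^{-1}z')$. Decide by its sign and store nothing.

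**Theorem 3.** *Runoff gives equal prospects on every instance. On every inclusive instance,*
$$R(T)\le\Big(\frac{\rho(0)\Gamma}4+o(1)\Big)\ln T.$$

*Proof sketch.* The fine sample's noise never influences any design, so both comparisons are exactly Gaussian. Almost every observation is stored, so $s^2\approx\Gamma/t$. The regret in round $t$ is then about $\rho(0)\int_0^\infty u\,\Phi(-u/s)\,du=\rho(0)s^2/4$, where $\Phi$ is the normal distribution function. The full proof is in Section 5.2. □

The instance on which [14] exhibited structural discrimination is inclusive. There, the discrimination can be removed exactly with logarithmic regret.

## 4 The Cost of Equal Prospects

The noise is standard Gaussian throughout this section.

### 4.1 Infinite Dimension Forces a Lottery

**Theorem 4.** *Consider the plain model and any instance with $\Lambda=\infty$. Every algorithm that gives equal prospects has $p^t_i(\mathbf x)=1/k$ for all $t$, $i$ and $\mathbf x$. If $\mathcal F$ is infinite-dimensional, this holds on every instance.*

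*Proof.* Fix the populations and a round $t$. Let $\mathcal V$ be the span of $\mathcal F$. The algorithm can be run under any $\mathbf f\in\mathcal V^k$, although its guarantee concerns only $\mathcal F^k$.

We first extend the guarantee to $\mathcal V^k$. Under $\theta\mathbf f$, the prospects of applicant $j$ are
$$\mathbb E_{0}\Big[\pi^t_{j|h}(\mathbf x)\exp\Big(\theta\sum_{s<t}c_sr_s-\frac{\theta^2}2\sum_{s<t}c_s^2\Big)\Big],\qquad c_s=f_{i_s}(z_{s,i_s}).$$
Here $\mathbb E_0$ refers to the zero functions, under which the rewards $r_s$ are independent standard normals. The $c_s$ are bounded, so this is an entire function of $\theta$. If two pools have matching qualities under $\mathbf f$, they do so under every $\theta\mathbf f$. For small real $\theta$ we have $\theta\mathbf f\in\mathcal F^k$, so their prospects agree. By the identity theorem they agree at $\theta=1$.

Choose $i$ with $\Lambda_{\mu_i}(0)=\infty$. For any $\eta>0$ there are $g\in\mathcal V$ and $z'$ with $g(z')=1$ and $\|g\|_{\mu_i}\le\eta$. Fix $\mathbf f\in\mathcal F^k$, a pool $\mathbf x$ and $j\ne i$, and let $\psi(\mathbf x)=p^t_i(\mathbf x)-p^t_j(\mathbf x)$. By (1), adding $cg$ to $f_i$ with $|c|\le4$ changes $\psi$ by at most $4\eta\sqrt t$.

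Suppose $|g(z_i)|\ge1/2$. Some such $c$ makes applicants $i$ and $j$ tie, and then $\psi$ vanishes. Hence $|\psi(\mathbf x)|\le4\eta\sqrt t$ under $\mathbf f$.

Otherwise, let $\mathbf x'$ be $\mathbf x$ with $z_i$ replaced by $z'$. The first case applies to $\mathbf x'$. Since $g(z')-g(z_i)\ge1/2$, some $|c|\le4$ gives $z_i$ and $z'$ equal quality, and then $\psi(\mathbf x)=\psi(\mathbf x')$. Under $\mathbf f$ these two values therefore differ by at most $8\eta\sqrt t$.

In both cases $|\psi(\mathbf x)|\le12\eta\sqrt t$. Letting $\eta\to0$ gives $p^t_j(\mathbf x)=p^t_i(\mathbf x)$ for all $j$. The last claim follows from Lemma 1. □

The theorem applies however easy the class is to learn, for example to the unit ball of a Gaussian kernel space on an interval.

### 4.2 Worst-Case Regret

We first show that Level is optimal up to a universal constant.

**Theorem 5.** *Consider the plain model with records and coefficients in the unit ball of $\mathbb R^d$, $d\ge2$, and let $\Lambda\ge16d$. Every algorithm that gives equal prospects has regret*
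$$\Omega\big(\min\{T,\ (k\Lambda\ln k)^{1/3}T^{2/3}\}\big)$$
*on some instance of leverage at most $\Lambda$.*

The hard instance has a group whose informative applicants are all weak. A talented member of that group must get the same prospects as anyone else of her quality. The learner must therefore pay to learn about her group, or else blur its decisions for everyone.

*Proof.* Let $R$ be any number exceeding the worst-case regret, and put $\Delta=16R/T$. We may assume $\Delta\le1/8$. Let every $\beta_i$ equal $e_1/2$. Let $\zeta$ be uniform on $\{\pm re_2,\dots,\pm re_d\}$, where $r^2=2(d-1)/\Lambda\le1/8$.

Group 1 has record $(\frac12+2\Delta)e_1+\zeta$, of quality $\frac14+\Delta$. In each other group, an applicant is equally likely to be *strong*, with record $e_1/2$ and quality $\frac14$, or *weak*, with record $e_1/4+\zeta$ and quality $\frac18$. All records lie in the unit ball, and $\Sigma_i\succeq I/\Lambda$.

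With probability at least $1/2$, a pool has at least $(k-1)/2$ strong applicants. For some such pool $\mathbf x$ and some round $t$ we have $p^t_1(\mathbf x)\ge7/8$. Otherwise the regret would be at least $T\Delta/16=R$.

Each weak choice costs at least $1/8$. So some group $i\ge2$ has at most $8R/(k-1)\le16R/k$ weak choices in expectation. By equal prospects, being chosen is independent of $\zeta$ given the qualities. Hence, by (1), replacing $\beta_i$ with $\beta_i-2\Delta e_2$ costs
$$\mathrm{KL}\le\frac12\cdot\frac{16R}k\cdot4\Delta^2\cdot\frac2\Lambda=\frac{64R\Delta^2}{k\Lambda}.$$

Form $\mathbf x'$ from $\mathbf x$ by moving group $i$'s record to group 1 and giving group $i$ the record $(\frac12+2\Delta)e_1+\frac12e_2$. On the original instance this swaps two qualities, so $p^t_i(\mathbf x')\ge7/8$. On the altered instance the new applicant has quality $\frac14$. She is then one of $m\ge\max\{2,\sqrt k\}$ tied applicants, so $p^t_i(\mathbf x')\le1/m$. By data processing,
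$$\mathrm{KL}\ge\tfrac78\ln m-0.38\ge0.15\ln k,$$
where $0.38$ bounds the binary entropy of $7/8$. Comparing the two bounds gives $R^3=\Omega(k\Lambda T^2\ln k)$. □

We next allow any class and any tolerance. Define
$$\mathcal R(T,\epsilon)=\min\Big\{T,\ \inf_{0<\tau\le1}\Big(T\tau+\frac{k\,\Lambda_\mu(\epsilon\tau)}{\tau^2}\Big)\Big\}.$$
Informally, to resolve quality differences of size $\tau$, the learner needs standard error $\tau$ and bias $\epsilon\tau$ for every individual.

**Theorem 6.** *Fix $\mathcal F$, $\mu$, $k\ge3$ and $\epsilon\in[0,1/4]$. Consider all instances with known terms in which every group's records follow $\mu$. The minimax regret under $\epsilon$-equal prospects is at least $\mathcal R(T,\epsilon)/961$. It is at most $O(\ln(kT/\epsilon))\,\mathcal R(T,\epsilon)$ for $\epsilon>0$, and at most $O(\ln(kT))\,\mathcal R(T,0)$ for $\epsilon=0$.*

*Proof.* If $\mathcal R=T$, a lottery gives the upper bound. Otherwise a near-optimal $\tau$ has $k\Lambda_\mu(\epsilon\tau)\le T\tau^2$. The normalization of $\mathcal F$ gives $\Lambda_\mu(b)\ge(1-b)^2$, so $\tau\ge T^{-1/2}$. Apply Theorem 2(a) if $\epsilon>0$, and Lemma 1 with Theorem 1 if $\epsilon=0$.

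For the lower bound, let $R$ exceed the worst-case regret. Put
$$\Delta=8R/T,\qquad\tau=120\Delta,\qquad K=\sqrt{R/k}.$$
If $\tau>1$ then $R>T/960$, so assume $\tau\le1$. It suffices to prove
$$f(z)\le\max\{\epsilon\tau,\ K\tau\|f\|_\mu\}\quad\text{for all }f\in\mathcal F,\ z\in\mathcal Z.\tag{3}$$
Indeed, (3) and symmetry give $k\Lambda_\mu(\epsilon\tau)/\tau^2\le R$, while $T\tau=960R$.

Take all $f_j=0$, with known terms $(\Delta,0,-1,\dots,-1)$. In some round $t$, some pool with these qualities has $p_1^t\ge7/8$. Some group $i\ge3$ is chosen at most $3R/k$ times in expectation. All pools that arrive have the same qualities, so $p_i^s(\mathbf x)\le e^\epsilon\Pr(i_s=i)$ for each of them. By (1), setting $f_i=g$ therefore costs $\mathrm{KL}\le2K^2\|g\|_\mu^2$. It changes any prospects by at most $K\|g\|_\mu$.

Let $P^g(a,z)$ be the prospects in round $t$ of applicant $(a,z)$ from group $i$ when $f_i=g$. Her competitors are fixed, with quality 0 in group 2 and quality $-1$ elsewhere. Definition 1 gives
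$$P^0(\Delta,z)\ge\tfrac78e^{-1/4}>0.68,\qquad P^g(a,z)\le\frac{e^\epsilon}{1+e^\epsilon}<0.57\ \text{ if }a+g(z)=0.\tag{4}$$
Now fix $f$ and $z$ with $b=f(z)>\epsilon\tau$.

*Case $b\ge\Delta$.* Use $g=-\Delta f/b$ and $a=\Delta$ in (4). This gives $b\le10K\Delta\|f\|_\mu$, which implies (3). Applying this case with $f(z)$ tending to 1 also shows that $10K\Delta\ge1$.

*Case $b<\Delta$.* If $\|f\|_\mu>b/2$, then $b\le20K\Delta\|f\|_\mu$ and (3) holds. Otherwise some $z'$ has $f(z')\le b/2$. Let $m=\lceil2\Delta/b\rceil\le3\Delta/b$ and $u=\Delta/m\le b/2$. Choose $g=\theta f$ with $0<\theta\le1$ and $g(z)-g(z')=u$.

Equally qualified applicants have prospects within $1-e^{-\epsilon}\le\epsilon$ of each other. The applicants $(a,z)$ and $(a,z')$ are equally qualified under $0$. The applicants $(a,z')$ and $(a-u,z)$ are equally qualified under $g$. Hence, for $u\le a\le\Delta$,
$$\begin{aligned}P^0(a,z)&\le P^g(a,z')+\epsilon+K\|f\|_\mu\\&\le P^0(a-u,z)+2\epsilon+2K\|f\|_\mu.\end{aligned}$$
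Iterating from $a=\Delta$ down to $0$ and using (4),
$$0.1\le\frac{6\Delta\epsilon}b+\frac{6\Delta K\|f\|_\mu}b\le0.05+\frac{6\Delta K\|f\|_\mu}b.$$
Thus $b\le K\tau\|f\|_\mu$, which proves (3). □

**Example.** Let $\mathcal F$ be the 1-Lipschitz functions from $[0,1]^p$ to $[-1,1]$, with $\mu$ uniform. A function with $\|f\|_\infty=M$ has $\|f\|_\mu^2\ge c_pM^{p+2}$, and a cone of height $2b$ shows this is tight. So $\Lambda_\mu(b)\asymp b^{-p}$ for $b\le1/4$. Up to a logarithmic factor and constants depending on $p$, the optimal regret is
$$\min\big\{T,\ (k/\epsilon^p)^{1/(p+3)}\,T^{(p+2)/(p+3)}\big\}.$$

### 4.3 Regret on a Fixed Instance

**Theorem 7.** *Consider the model with known terms and an inclusive instance whose coefficients lie in the interior of $\mathcal F$. Every algorithm that gives equal prospects satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\rho(0)\Gamma}4.$$

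Thus Runoff has the optimal leading constant on each such instance. The competing algorithm may know $T$ and be tailored to the instance. It need not have low regret anywhere else.

*Proof sketch.* Equal prospects let us recast any close contest as one between the two worst-measured applicants. A small change of coefficients makes those two tie, and then neither may win with probability above $1/2$. The Neyman–Pearson argument bounds how often the better one can win before the change. The full proof is in Section 5.3. □

### 4.4 Structural Unfairness of Fast Algorithms

The preceding lower bounds use rare individuals and comparisons between groups. We finally consider a much weaker requirement, close to what the experiments of [14] measure. Let
$$P_i(z)=\frac1T\sum_t\Pr(i_t=i\mid z_{t,i}=z),$$
and let $\bar P_i(z)$ be the conditional expectation of $P_i(z)$ given the quality $f_i(z)$, for $z\sim\mu_i$. The *structural disparity* is
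$$\mathrm{Disp}=\sum_i\mathbb E_{\mu_i}|P_i-\bar P_i|.$$
Half of this is the largest number of loans per round by which a set of applicants falls short of equally qualified members of their own groups.

**Theorem 8.** *Consider the plain model with records and coefficients in the unit ball of $\mathbb R^d$, $d\ge2$, and arbitrary populations. Let $kd^2/T\le\gamma\le1/21$. Among algorithms with $\mathrm{Disp}\le\gamma$ on every instance, the minimax regret is $\Omega(\sqrt{dkT/\gamma})$ and $\tilde O(\sqrt{dkT/\gamma})$.*

The proof is in Section 5.4. For fixed $d$ and $k$, any algorithm with worst-case regret $\tilde O(\sqrt T)$ therefore has disparity at least $1/\mathrm{polylog}(T)$ on some instance, for every large $T$. This includes RidgeFair.

We have not determined the optimal dependence on $\Lambda$ for exact equality under unknown bounded noise. Nor have we determined the optimal dependence on $k$ when meritocratic fairness is required as well.

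## References

[1] D. Aigner and G. Cain. Statistical theories of discrimination in labor markets. *Industrial and Labor Relations Review*, 1977.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

[3] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[4] Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, and Z. S. Wu. Equal opportunity in online classification with partial feedback. arXiv:1902.02242, 2019.

[5] W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

[6] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

[7] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[8] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. *ITCS*, 2012.

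[9] A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.

[10] A. Grothendieck. Sur certains sous-espaces vectoriels de $L^p$. *Canadian Journal of Mathematics*, 1954.

[11] S. Gupta and V. Kamble. Individual fairness in hindsight. *JMLR*, 2021.

[12] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NIPS*, 2016.

[13] J. Huh, S. Bae, and D. Lee. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.

[14] M. Joseph, M. Kearns, J. Morgenstern, S. Neel, and A. Roth. Rawlsian fairness for machine learning. 2017. Revised as *Fair algorithms for infinite and contextual bandits*, arXiv:1610.09559.

[15] M. Joseph, M. Kearns, J. Morgenstern, and A. Roth. Fairness in learning: Classic and contextual bandits. *NIPS*, 2016.

[16] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.

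[17] R. Liu and L. Brown. Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics*, 1993.

[18] Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal, and D. Parkes. Calibrated fairness in bandits. arXiv:1707.01875, 2017.

[19] E. Phelps. The statistical theory of racism and sexism. *American Economic Review*, 1972.

[20] M. Raghavan, A. Slivkins, J. W. Vaughan, and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.

[21] J. Rawls. *A Theory of Justice*. Harvard University Press, 1971.

[22] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[23] L. Wang, Y. Bai, W. Sun, and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.

[24] G. Xue, F. Wang, F. Jiang, Z. Zhao, and Y. Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.

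[25] Q. Zhang and W. Wang. Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125, 2026.

## 5 Supplement

### 5.1 Proofs for CoinLevel

*Proof of Lemma 2.* The set $W=\{w:\|w\|_\mu^2\le4L,\ |w|\le4L\}$ is convex and weakly compact in $L^2(\mu)$. We claim that every $f\in\mathcal F$ admits $w\in W$ with $f(z)-\mathbb E_\mu[wf]\le2b$.

Let $M=\|f\|_\infty$. If $M\le2b$, take $w=0$. Otherwise $\sqrt L\|f\|_\mu\ge M-b\ge M/2$. Then $w=Mf/\|f\|_\mu^2$ lies in $W$ and has $\mathbb E_\mu[wf]=M$.

The expression $f(z)-\mathbb E_\mu[wf]$ is affine in each argument and weakly continuous in $w$. Kneser's minimax theorem allows the minimum and supremum of such a function to be exchanged, since both sets are convex and $W$ is compact. So one $w$ works for all $f$. Symmetry of $\mathcal F$ gives the two-sided bound.

Take $w_z$ to be the solution of least norm. It is measurable in $z$, being the limit of least-norm solutions for finitely many constraints from the countable subclass. □

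*Proof of Theorem 2.* During exploration all prospects equal $1/k$. Fix a later round and a pool. All coins are independent, and those of applicant $i$ have a common mean $\tilde q_i$.

**Bias.** We show that $|\tilde q_i-q_i|\le3b$. In part (b), $|a+w_z(z_s)y_s|\le2+12L\le H$. Nothing is clipped, so $\tilde q_i=q_i$.

In part (a), let $U$ be a block's unclipped estimate. By Lemma 2, $|\mathbb EU-q_i|\le2b$, so $|\mathbb EU|\le4$. For $j\ge2$ we have $\mathbb E|w_z|^j\le(4L)^{j-1}$. Sub-Gaussianity then gives $\mathbb E|w_z(z_s)y_s|^j\le j!\,(C'L)^{j-1}$ for a universal $C'$. By Bernstein's inequality,
$$\Pr(|U-\mathbb EU|>u)\le2e^{-cmu/L}\quad\text{for }u\ge1.$$
Clipping changes the mean by at most $\mathbb E(|U-\mathbb EU|-1)_+$, which is at most $b$ when $C$ is large.

**Prospects.** Put $\kappa=20\tau$ and $\phi_i(S)=e^{S_i/\kappa}/\sum_je^{S_j/\kappa}$. The law of $S$ is determined by $\tilde q$, so the prospects are $G(\tilde q)=\mathbb E\phi(S)$ for an anonymous $G$. This proves exact equality in part (b).

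For part (a), let $S^{j,\pm}$ be $S$ with the first coin of applicant $j$ set to $\pm H$. Differentiating the product measure gives
$$\partial_jG_i=\frac N{2H}\,\mathbb E\big[\phi_i(S^{j,+})-\phi_i(S^{j,-})\big].$$
The segment from $S^{j,-}$ to $S^{j,+}$ contains $S$ and has length $2H/N\le\kappa/50$. Along it, each $\phi_l$ varies by a factor of at most $e^{1/50}$. Since $|\partial_j\phi_i|\le\phi_i(\mathbf 1\{i=j\}+\phi_j)/\kappa$,
$$\sum_j|\partial_jG_i|\le\frac{2e^{1/25}}\kappa G_i\le\frac3\kappa G_i.$$
So $\ln G_i$ is $(3/\kappa)$-Lipschitz in the maximum norm. Two pools with matching qualities have vectors $\tilde q$ within $6b$ of each other after permutation. Their log prospects differ by at most $18b/\kappa\le\epsilon$.

**Regret.** Exploration costs at most $6kmN$. Later, the chosen score is within $\kappa\ln k$ of the highest in expectation. Each $S_j-\tilde q_j$ is $\tau$-sub-Gaussian. A later round therefore costs at most $\kappa\ln k+\tau\sqrt{2\ln k}+6b=O(\tau\ln k)$. Since $\Lambda_\mu(b)\ge9/16$, we have $L\le2\Lambda_\mu(b)$, and both bounds follow. □

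### 5.2 Proof of Theorem 3

**Equal prospects.** Generate the noise of stored observations from independent Gaussian sequences. Use one sequence for each group's fine sample, and one for each group's early rounds in each epoch.

For epoch $m$, let $\mathcal G$ be generated by the pools and internal randomness of earlier epochs, together with the early-round noise of epochs before $m-1$. What an epoch stores depends on rewards only through the early-round noise of the preceding epoch. By induction, $\mathcal G$ determines all the designs used in epoch $m$. It therefore determines $s$, and whether the epoch is a lottery.

The early-round noise of epoch $m-1$ and the fine noise are independent of $\mathcal G$ and of each other. Given $\mathcal G$, in a non-lottery epoch the coarse scores thus have law $N(q,\kappa^2I)$. Independently of them, the fine comparison of any pair $i,j$ has law $N(q_i-q_j,s^2)$. The resulting rule is anonymous.

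**Growth of the samples.** Fix an inclusive instance; constants may now depend on it. Call an event *overwhelming* if its failure probability decays faster than every power of the current round.

Consider an epoch starting at a large round $n$. If it is a lottery, each round adds $\Sigma_i/k\succeq M_i/k$ to group $i$'s stored design in expectation.

If it is not a lottery, each group's coarse estimation error over all of $\mathcal Z$ is at most $\kappa\|Z\|$, with $Z\sim N(0,I_d)$. This is at most $w/2$ with overwhelming probability. Given this, in each round all coarse scores are within $w$ of the qualities with overwhelming probability. The best applicant is then stored whenever her lead exceeds $4w$. So each round adds $M_i+o(1)$ in expectation.

Given the state at the start of the epoch, these additions are independent and bounded. By Hoeffding's inequality, with overwhelming probability their averages over the early rounds and over the other rounds are within $n^{-0.1}$ of their means. The next coarse designs are then $\Omega(n^{0.8})I$, and the fine designs are invertible. Since $\kappa^{-2}\sim n^{0.76}$, the next epoch is not a lottery.

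Apply this to all epochs starting in $[\sqrt t,t]$. With overwhelming probability, round $t$ is not in a lottery epoch and $V_i=t(M_i+o(1))$. In that case
$$s^2\le(1+o(1))\,\Gamma/t.$$

**Regret.** Condition on a value of $\mathcal G$ for which this holds. With overwhelming probability all coarse scores in round $t$ are within $w$ of the qualities. Then a choice in step 2 is optimal, and both finalists in step 3 are within $4w$ of the best quality.

Three applicants lie that close to the top with probability $O(w^2)$, because qualities are independent with bounded densities. Such pools contribute regret $O(w^3)=o(1/t)$. In all other pools, any finalists are the two best applicants. If their gap is $u$, the wrong one wins with probability $\Phi(-u/s)$. These pools contribute at most
$$\int_0^\infty u\,\Phi(-u/s)\rho(u)\,du=\Big(\frac{\rho(0)}4+o(1)\Big)s^2.$$
Summing over $t$ completes the proof. □

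### 5.3 Proof of Theorem 7

We may restrict to a sequence of horizons along which $R(T)=O(\ln T)$. Let $r_t$ be the expected regret in round $t$. We show that for any choice of rounds $t=t(T)\in[\ln^2T,T]$,
$$\liminf\ t\,r_t\ge\rho(0)\Gamma/4.\tag{5}$$
The bound then holds uniformly over this range, and summing proves the theorem.

The regret before round $t$ is $o(t)$, and ties have probability zero. So the expected fraction of suboptimal choices before $t$ tends to zero. The design matrices of all earlier observations therefore satisfy $V_i/t\to M_i$ in probability.

Let $i,j,z,z'$ attain $\Gamma$. Fix $u>0$, put $v=u/\sqrt\Gamma$, and set
$$\beta_i'=\beta_i-\frac{u}{\Gamma\sqrt t}M_i^{-1}z,\qquad\beta_j'=\beta_j+\frac{u}{\Gamma\sqrt t}M_j^{-1}z'.$$
These lie in $\mathcal F$ for large $t$. The likelihood ratio of the history is
$$L=\exp\Big(\sum_{s<t}c_s\eta_s-\frac12\sum_{s<t}c_s^2\Big),$$
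where $\eta_s$ is the noise and $c_s$ is the change in the chosen applicant's quality. We have $\max_s|c_s|=O(t^{-1/2})$, and $\sum_sc_s^2\to v^2$ in probability. By the martingale central limit theorem, $L$ converges in law to $e^{vZ-v^2/2}$ with $Z\sim N(0,1)$.

Take any pool $\mathbf x$ with qualities in $[-1,1]$ whose top gap is $u/\sqrt t$. By adjusting known terms, form a pool $\mathbf x'$ with the same qualities up to permutation. In it, the best applicant belongs to group $i$ and has record $z$, and the second best belongs to group $j$ and has record $z'$.

Under $\beta'$ these two applicants tie. So $\psi=\pi^t_{i|h}(\mathbf x')$ satisfies $\mathbb E[\psi L]\le1/2$. With $c=e^{-v^2/2}$,
$$\mathbb E\psi\le\mathbb E(1-cL)_++\frac c2\ \longrightarrow\ \mathbb E\big(1-e^{vZ-v^2}\big)_++\frac c2=\Phi(v).$$
By equal prospects, $\mathbb E\psi$ is also the probability of choosing the best applicant in $\mathbf x$. The bound depends on $\mathbf x$ only through $u$. Fatou's lemma now gives
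$$\liminf\ t\,r_t\ge\rho(0)\int_0^\infty u\,\Phi(-u/\sqrt\Gamma)\,du=\frac{\rho(0)\Gamma}4,$$
which is (5). □

### 5.4 Proof of Theorem 8

**Lower bound.** Put $\alpha=21\gamma$ and $\Delta^2=0.08\,k(d-1)/(\alpha T)$. For signs $s_{ij}$, let
$$\beta_i=\tfrac12e_1+\Delta\sum_{j\ge2}s_{ij}e_j.$$
In each group the record is $0$ with probability $1-1/(2k)$. Otherwise it is a uniformly random sign times one of the following:

* the *majority* record $2\Delta e_1$, with probability $1-\alpha$;
* a *minority* record $e_j$, with $j$ uniform in $\{2,\dots,d\}$, with probability $\alpha$.

Since $\gamma T\ge kd^2$, all vectors lie in the unit ball. The qualities $\Delta$ and $-\Delta$ each have probability $1/(4k)$.

Let $A_i^\pm$ be the mean of $P_i$ over applicants of quality $\pm\Delta$, and $B_i^\pm$ its mean over minority applicants of that quality. The expected best quality is at least $\Delta(1-e^{-1/4}-1/64)\ge\Delta/5$. The average chosen quality is $\frac\Delta{4k}\sum_i(A_i^+-A_i^-)$. Suppose the regret is at most $T\Delta/10$ for every sign pattern. Then for every pattern
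$$\sum_i(A_i^+-A_i^-)\ge0.4k.$$

By (1), flipping one sign $s_{ij}$ costs $\mathrm{KL}\le0.08$. So it changes each of $P_i(e_j)$ and $P_i(-e_j)$ by at most $0.2$. Now
$$B_i^+-B_i^-=\frac1{d-1}\sum_{j\ge2}s_{ij}\big(P_i(e_j)-P_i(-e_j)\big),$$
so its average over sign patterns is at most $0.2$. Some pattern therefore has $\sum_i(B_i^+-B_i^-)\le0.2k$. On that instance,
$$\mathrm{Disp}\ge\frac\alpha{4k}\sum_i\big[(A_i^+-B_i^+)+(B_i^--A_i^-)\big]\ge\frac\alpha{20}>\gamma.$$
This is a contradiction, so some instance has regret above $T\Delta/10=\Omega(\sqrt{dkT/\gamma})$.

**Upper bound.** We combine levelling with the layered sampling of [2, 5]. Let $\tau_\ell=2^{-\ell}$ for $\ell=1,\dots,J$, and write $\tau=\tau_J$. Let $\lambda=(kT)^{-2}$ and $u=C\sqrt{\ln(kT)}$ for a large constant $C$. Each layer keeps its own sample from each group, with matrix $V_{\ell,i}=\lambda I+\sum zz^\top$ and the corresponding ridge estimate.

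In each round, start with $A=[k]$ and pass through the layers in order.

1. If some $i\in A$ has $z_i^\top V_{\ell,i}^{-1}z_i>\tau_\ell^2$, choose the first such $i$, store the observation in layer $\ell$, and end the round. Call this a *probe*.
2. Otherwise, if $\ell<J$, delete from $A$ everyone whose layer-$\ell$ estimate is more than $4u\tau_\ell$ below the highest in $A$.
3. Otherwise, add independent Gaussian noise to bring each estimate's variance to $\tau^2$. Choose the highest score in $A$ and store nothing.

Generate each layer's noise from its own independent sequences. The designs of layer $\ell$, and the sets $A$ that reach it, are determined by the pools and the noise of lower layers. Given these, every estimate used in step 2 or 3 is Gaussian, with bias at most $\sqrt\lambda\,\tau_\ell$ and known variance at most $\tau_\ell^2$. With probability $1-1/T$, all these estimates err by at most $u\tau_\ell$.

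On that event the best applicant is never deleted. Anyone deleted in layer $\ell$ trails her by more than $2u\tau_\ell$, and any survivor trails her by at most $6u\tau_\ell$. So a choice made in layer $\ell$ costs at most $12u\tau_\ell$.

A probe multiplies $\det V_{\ell,i}$ by more than $1+\tau_\ell^2$, and the total growth is at most $(1+T/\lambda)^d$. Layer $\ell$ therefore has $O(dk\ln(kT)/\tau_\ell^2)$ probes. The regret is $\tilde O(T\tau+dk/\tau)$.

To bound the disparity, let $G(q)$ be the law of $\arg\max_i(q_i+\tau Z_i)$ for $Z\sim N(0,I)$. Condition on all pools and on the noise of layers below $J$. Consider a round that is not a probe and whose lower-layer estimates were accurate. The scores in $A$ are independent Gaussians with variance $\tau^2$ and bias at most $\tau/(kT)$. Removing the bias changes their law by at most $1/T$ in total variation. Restoring the deleted applicants, with scores $q_i+\tau Z_i$, changes the winner with probability at most $ke^{-u^2}\le1/T$.

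Charging every other round the maximum distance 2, and using convexity of the norm,
$$\sum_t\mathbb E\big\|p^t(\mathbf x_t)-G(q(\mathbf x_t))\big\|_1=O\big(dk\ln(kT)/\tau^2\big).$$
Averaging $G_i$ over the competitors gives a function $g_i$ of quality alone. For any such function, $\mathbb E|P_i-\bar P_i|\le2\,\mathbb E|P_i-g_i|$. Hence
$$\mathrm{Disp}=O\Big(\frac{dk\ln(kT)}{T\tau^2}\Big).$$
Let $\tau$ be the smallest power of two that makes this bound at most $\gamma$. If $\tau\ge1$, use a lottery instead. In either case the regret is $\tilde O(\sqrt{dkT/\gamma})$. □
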